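\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\supp}{supp}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\SA}{\mathcal{S}_{\A}^{(k)}}
\newcommand{\SI}{\mathcal{S}_{\I}^{(k)}}
\newcommand{\param}{\bm{\theta}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}

\title{Support Recovery for Splicing Iteration via a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The splicing algorithm SCOPE minimizes a differentiable function under a sparsity constraint by exchanging active and inactive coordinates. Its main guarantee, due to \citet{scope}, is exact support recovery under restricted strong convexity, restricted strong smoothness, and a bound on the gradient at the true parameter. In this paper, we prove that theorem in three short steps, with no auxiliary lemma and no second derivatives. The proof examines only the exchange of size one that the algorithm rejects when it stops. It covers the original hypotheses in full, applies to every maximum splicing size, and allows any restricted condition number below $2$ in place of $1.49$. The same argument and one further lemma give linear convergence and the guarantees without restricted-isometry-property (RIP) type conditions, with faster rates.
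\end{abstract}

\section{Introduction}

This paper concerns the theory of the sparsity-constrained problem
\begin{equation}\label{eq:problem}
  \min_{\param\in\mathbb{R}^p} f(\param)\quad\text{subject to}\quad \|\param\|_0\le s,
\end{equation}
where $f$ is differentiable and $\|\param\|_0$ is the number of nonzero entries of $\param$. In statistical applications, $f$ is a loss built from data generated by a sparse vector $\param^*$. For example, compressed sensing takes $f(\param)=\|\mathbf{y}-\mathbf{X}\param\|^2$, where $\mathbf{y}$ is a noisy observation of $\mathbf{X}\param^*$. A basic question about an algorithm for \eqref{eq:problem} is whether it finds the support of $\param^*$. \citet{scope} answered this question for their algorithm SCOPE, and our aim is a simpler proof of their theorem.

\subsection{Literature review}\label{sec:literature}

The work closest to ours falls into two groups.
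\begin{itemize}[leftmargin=*]
\item \underline{\textit{Exchange-based methods}} move between supports of equal size. Splicing was introduced for least squares by \citet{abess}, and SCOPE extends it to general objectives. Single exchanges have a longer history. \citet{beck} showed that if no single exchange improves a point, then each entry of its gradient is at most a smoothness constant times the smallest active magnitude. \citet{ompr} introduced orthogonal matching pursuit with replacement (OMPR), and \citet{shenli} studied its support recovery. \citet{axiotis} bounded the objective and estimation errors of OMPR for general $f$ when the restricted condition number is below $2\sqrt{s/\|\param^*\|_0}$. Their version of OMPR coincides with SCOPE restricted to exchanges of size one.

\item \underline{\textit{Hard thresholding methods}} truncate a gradient step to its $s$ largest entries. For least squares, \citet{garg} proved linear convergence when the restricted condition number is below $2$, by comparing values of a quadratic upper bound at the new iterate and at the target. \citet{jtk} removed the bound on the condition number by enlarging $s$, and \citet{yuan} proved support recovery for hard thresholding pursuit. \citet{liubarber} reduced the analysis of thresholding to an inner-product inequality, which they call relative concavity, and combined it with restricted strong convexity to control stationary points.
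\end{itemize}

\subsection{Motivation, Proposal and Contribution}

The only proof of the recovery theorem for SCOPE that we know is the original one. It starts from a support that misses $k$ true coordinates and follows the exchange of size $k$. It must then estimate how much signal is still missing after this exchange and the refit. This takes two lemmas on blocks of the Hessian, a partition of the coordinates into eight classes, and a final check that an explicit algebraic function is positive on $[1,1.49]$.

We propose to use the stopping rule instead. At the output, the exchange of size one has failed, and this failure bounds the gradient on all missed coordinates at once. Restricted strong convexity shows that the gradient cannot be so small if a true coordinate is missing. We never need to know whether an exchange picks correct coordinates, or where the refitted vector lies.

The two estimates behind this plan are known in other settings. The first is the exchange argument of \citet[Theorem~2.4]{beck}, and the second is the relative concavity bound of \citet[Section~3.2 and Lemma~1]{liubarber}. The threshold $2$ on the condition number also appears in the works on OMPR and thresholding cited above. Our observation is that the two estimates apply to the output of SCOPE and replace the whole of the original analysis. We prove both where they are used, so no proof below relies on a cited result. We obtain the following.
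\begin{enumerate}[leftmargin=*]
\item \textbf{A short proof of support recovery.} Theorem~\ref{thm:recovery} contains the recovery theorem of \citet{scope} with its exact hypotheses. Its complete proof opens Appendix~\ref{app:rip}.
\item \textbf{Linear convergence.} Under the same hypotheses and with the default splicing size, each iteration at least halves the objective gap (Theorem~\ref{thm:rate}).
\item \textbf{Guarantees without RIP-type conditions.} The same arguments handle an enlarged sparsity level, and need less enlargement than before (Theorems~\ref{thm:recovery-relax} and~\ref{thm:rate-relax}).
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:algorithm} recalls the algorithm. Section~\ref{sec:theory} states the assumptions and results and compares them with the original ones. Section~\ref{sec:conclusion} gives closing remarks. All proofs are in Appendix~\ref{app:proofs}.

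\section{Algorithm}\label{sec:algorithm}

\subsection{Notation}

We write $[p]=\{1,\dots,p\}$, $\|\cdot\|$ for the Euclidean norm, and $\bm{e}_j$ for the $j$-th coordinate vector. For $\A\subseteq[p]$, the vector $\bm{x}_{\A}\in\mathbb{R}^p$ agrees with $\bm{x}$ on $\A$ and vanishes elsewhere. The map $\mathcal{H}_k$ keeps $k$ entries of largest magnitude and sets the others to zero. The true parameter is $\param^*\neq\bm{0}$, and
\[
  \A^*\coloneqq\supp(\param^*),\qquad s^*\coloneqq|\A^*|,\qquad
  \vartheta\coloneqq\min_{j\in\A^*}|\theta_j^*|,\qquad \bd^*\coloneqq\nabla f(\param^*).
\]
Throughout, $s^*\le s<p$; for $s=p$ the constraint in \eqref{eq:problem} is void.

\subsection{The SCOPE algorithm}

For $|\A|=s$, let $\param(\A)$ minimize $f$ over the vectors that vanish outside $\A$. In each of our results $f$ is strongly convex on this subspace, so $\param(\A)$ exists and is unique.

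SCOPE keeps an active set $\A^t$ of size $s$ and the fit $\param^t=\param(\A^t)$. Let $\SA$ consist of $k$ indices in $\A^t$ with the smallest values of $|\theta^t_i|$. Let $\SI$ consist of $k$ indices outside $\A^t$ with the largest values of $|\nabla_j f(\param^t)|$. Ties may be broken in any way. The exchange of size $k$ produces the candidate
\begin{equation}\label{eq:candidate}
  \widetilde{\A}^{(k)}\coloneqq(\A^t\setminus\SA)\cup\SI .
\end{equation}
For $k=0$ both exchanged sets are empty and $\widetilde{\A}^{(0)}=\A^t$. Algorithm~\ref{algo:scope} moves to the best candidate for as long as this lowers $f$.

\begin{algorithm}[htbp]
\caption{SCOPE \citep{scope}}\label{algo:scope}
\begin{algorithmic}[1]
\Require A set $\A^0\subseteq[p]$ of size $s$ and an integer $k_{\max}\in[s]$.
\State $\param^0\gets\param(\A^0)$ and $K\gets\min\{k_{\max},p-s\}$.
\For{$t=0,1,2,\dots$}
  \State Among $\widetilde{\A}^{(1)},\dots,\widetilde{\A}^{(K)}$ in \eqref{eq:candidate}, choose a set $\widetilde{\A}$ that minimizes $f(\param(\widetilde{\A}))$.
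  \If{$f(\param(\widetilde{\A}))\ge f(\param^t)$}
    \State \Return $(\widehat{\param},\widehat{\A})\coloneqq(\param^t,\A^t)$.
  \EndIf
  \State $\A^{t+1}\gets\widetilde{\A}$ and $\param^{t+1}\gets\param(\widetilde{\A})$.
\EndFor
\end{algorithmic}
\end{algorithm}

No active set can recur, so the algorithm stops. We extend the sequence $(\param^t,\A^t)$ by repeating the output. The analysis rests on two properties that follow at once from the definition.
\begin{itemize}[leftmargin=*]
\item \textbf{(Exact refit)} The gradient $\nabla f(\param^t)$ vanishes on $\A^t$.
\item \textbf{(Best candidate)} If $\supp(\bz)\subseteq\widetilde{\A}^{(k)}$ for some $0\le k\le K$, then $f(\param^{t+1})\le f(\bz)$. At the output this reads $f(\widehat{\param})\le f(\bz)$.
\end{itemize}

\section{Algorithmic Properties}\label{sec:theory}

We list the hypotheses in Section~\ref{sec:assumptions} and state the main theorem in Section~\ref{sec:solution}. Sections~\ref{sec:rate} and~\ref{sec:relax} treat the companion results, none of which is needed for the main theorem.

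\subsection{Assumptions}\label{sec:assumptions}

\begin{definition}[Restricted strong convexity and smoothness]
Let $r$ be a positive integer and $m_r,M_r>0$. Consider the inequalities
\[
  \frac{m_r}{2}\|\bm{x}-\bm{y}\|^2\le f(\bm{x})-f(\bm{y})-\langle\nabla f(\bm{y}),\bm{x}-\bm{y}\rangle\le\frac{M_r}{2}\|\bm{x}-\bm{y}\|^2 .
\]
The function $f$ is $m_r$-RSC if the left one holds whenever $\|\bm{x}-\bm{y}\|_0\le r$, and $M_r$-RSS if the right one does.
\end{definition}

A constant that is valid at order $r$ is valid at every lower order. The next two assumptions are those of \citet[Section~3.1]{scope}.

\begin{assumption}\label{as:curvature}
The sparsity level is correctly specified, that is, $s=s^*$, and $f$ is $m_{3s}$-RSC and $M_{3s}$-RSS.
\end{assumption}

\begin{assumption}\label{as:gradient}
$\|\nabla f(\param^*)\|_\infty\le\frac{0.35}{\sqrt{s}}\,(1.49\,m_{3s}-M_{3s})\,\vartheta$.
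\end{assumption}

Together they force $m_{3s}\le M_{3s}\le1.49\,m_{3s}$, which is a RIP-type condition.

\subsection{Guarantees on Solution}\label{sec:solution}

\begin{theorem}\label{thm:recovery}
Under Assumptions~\ref{as:curvature} and~\ref{as:gradient}, Algorithm~\ref{algo:scope} returns $\widehat{\A}=\A^*$ for every $\A^0$ and every $k_{\max}\in[s]$. The same conclusion holds whenever $s=s^*$, $f$ is $m_{2s}$-RSC and $M_2$-RSS, and
\begin{equation}\label{eq:weak}
  \sqrt{2s}\,\|\nabla f(\param^*)\|_\infty<\Bigl(m_{2s}-\frac{M_2}{2}\Bigr)\vartheta .
\end{equation}
\end{theorem}

The first sentence is the main theorem of \citet[Section~3.2]{scope}. It gives $\widehat{\param}=\param(\A^*)$, the oracle solution, which equals $\param^*$ if $\nabla f(\param^*)=\bm{0}$. The original proof takes $k_{\max}=s$, and Appendix~C of that paper reports experiments in which smaller values perform similarly. Theorem~\ref{thm:recovery} shows that the guarantee holds for those values too. Table~\ref{tab:compare} compares the two proofs.

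\begin{table}[htbp]
\centering\small
\caption{The two proofs of support recovery.}\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{scope} & This paper\\
\midrule
Exchange analyzed & size $|\A^*\setminus\widehat{\A}|$, with its refit & size one, at an explicit point\\
Auxiliary lemmas & three & none\\
Derivatives used & gradient and Hessian & gradient\\
Index classes tracked & eight & two\\
Last step & positivity of an algebraic function & a linear inequality\\
Curvature condition & $M_{3s}\le1.49\,m_{3s}$ & $M_2<2\,m_{2s}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Convergence Analysis}\label{sec:rate}

For the rate of convergence we use the larger exchanges, and take $k_{\max}=s$ as in the original analysis.

\begin{theorem}\label{thm:rate}
Let Assumptions~\ref{as:curvature} and~\ref{as:gradient} hold and let $k_{\max}=s$. If $\param^t$ is not the output, then
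\[
  |f(\param^{t+1})-f(\param^*)|\le\tfrac12\,|f(\param^t)-f(\param^*)| .
\]
Moreover, $\A^t=\A^*$ for every $t\ge0$ such that $2^t\ge4|f(\param^0)-f(\param^*)|/(m_{3s}\vartheta^2)$.
\end{theorem}

This gives both theorems of \citet[Section~3.3]{scope}, with their constants taken as $\delta_1=2$ and $\delta_2=1/4$. The original proof bounds the contraction factor by $0.968$.

\subsection{Properties without RIP-type Conditions}\label{sec:relax}

We now allow $s>s^*$, under the assumptions of \citet[Section~3.4]{scope}.

\begin{assumption}\label{as:curvature-relax}
The function $f$ is $m_{s+s^*}$-RSC and $M_{s+s^*}$-RSS. We write $\kappa\coloneqq M_{s+s^*}/m_{s+s^*}$.
\end{assumption}

\begin{assumption}\label{as:gradient-relax}
The noise level $\eta\coloneqq\sqrt{s+s^*}\,\|\nabla f(\param^*)\|_\infty$ satisfies $\eta<m_{s+s^*}\vartheta/2$.
\end{assumption}

\begin{theorem}\label{thm:recovery-relax}
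Let Assumptions~\ref{as:curvature-relax} and~\ref{as:gradient-relax} hold with $s\ge\kappa^2s^*$. Then, for every $k_{\max}\in[s]$, we have $\widehat{\A}\supseteq\A^*$ and $\supp(\mathcal{H}_{s^*}(\widehat{\param}))=\A^*$.
\end{theorem}

The original statement asks for $s>(1+2\kappa^2)s^*$. Our level $\kappa^2s^*$ is the one that \citet{liubarber} found for iterative hard thresholding. It also suffices for linear convergence.

\begin{theorem}\label{thm:rate-relax}
Let Assumption~\ref{as:curvature-relax} hold with $s\ge\kappa^2s^*$, and let $k_{\max}\ge s^*$. Then, for all $t\ge0$,
\[
  f(\param^{t+1})-f(\param^*)\le(1-\kappa^{-1})\bigl(f(\param^t)-f(\param^*)\bigr).
\]
If Assumption~\ref{as:gradient-relax} also holds, then $\A^t\supseteq\A^*$ as soon as
\[
  (1-\kappa^{-1})^t\max\{f(\param^0)-f(\param^*),0\}<\tfrac12m_{s+s^*}\vartheta^2-\eta\vartheta .
\]
\end{theorem}

The corresponding results of \citet{scope} ask for $s>2(1+2\kappa^2)s^*$ and have a contraction factor larger than $1-(4\kappa)^{-1}$.

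\section{Conclusion}\label{sec:conclusion}

The support recovery theorem for SCOPE follows from the rejection of a single swap. In our analysis the larger exchanges serve only to obtain the rate of convergence, and one inequality gives that rate both with and without a RIP-type condition. We do not claim that the constants in \eqref{eq:weak} are optimal. Since the proof ignores the rejected exchanges of size two or more, it would be interesting to know whether they yield recovery under weaker conditions.

\appendix

\section{Proofs of the Theoretical Results}\label{app:proofs}

\subsection{Proof Sketch for the Core Result}

Suppose that the output misses some true coordinates. It then contains equally many false ones. The failed swap shows that the gradient on the missed coordinates is small compared with the coefficients on the false ones. These two sets are disjoint, so the slope of $f$ at $\widehat{\param}$ along the error $\bu=\widehat{\param}-\param^*$ is at most $\frac12M_2\|\bu\|^2$. By RSC, the same slope is at least $m_{2s}\|\bu\|^2$ minus a noise term. Condition \eqref{eq:weak} makes the two bounds incompatible.

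\subsection{Proofs under RIP-type Conditions}\label{app:rip}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:recovery}}]
Assumptions~\ref{as:curvature} and~\ref{as:gradient} imply \eqref{eq:weak} with $m_{2s}=m_{3s}$ and $M_2=M_{3s}$, because $0.35\sqrt2<\frac12$ and $0\le1.49\,m_{3s}-M_{3s}<2m_{3s}-M_{3s}$. So it suffices to prove the second assertion.

Suppose that $\widehat{\A}\ne\A^*$. Put $m=m_{2s}$, $M=M_2$, and
\[
  \bd=\nabla f(\widehat{\param}),\qquad \bu=\widehat{\param}-\param^*,\qquad
  \cP=\A^*\setminus\widehat{\A},\qquad \cQ=\widehat{\A}\setminus\A^* .
\]
Then $|\cP|=|\cQ|\ge1$ and $\|\bu\|\ge\|\param^*_{\cP}\|\ge\vartheta$.

\emph{Step 1: the rejected swap.} The exchange of size one removes an index $i\in\widehat{\A}$ that minimizes $|\widehat\theta_i|$ and adds an index $j\notin\widehat{\A}$ that maximizes $|d_j|$. The point $\bz=\widehat{\param}-\widehat\theta_i\bm{e}_i-(d_j/M)\bm{e}_j$ is supported in this rejected candidate. Since $d_i=0$, RSS gives
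\begin{equation}\label{eq:swap}
  0\le f(\bz)-f(\widehat{\param})\le\frac M2\,\widehat\theta_i^{\,2}-\frac{d_j^2}{2M},
  \qquad\text{so}\qquad |d_j|\le M|\widehat\theta_i| .
\end{equation}

\emph{Step 2: the slope along the error.} By the choice of $i$ and $j$, and because $\bu_{\cQ}=\widehat{\param}_{\cQ}$, we have $\|\bd_{\cP}\|\le\sqrt{|\cP|}\,|d_j|\le M\sqrt{|\cQ|}\,|\widehat\theta_i|\le M\|\bu_{\cQ}\|$. Now $\bu$ is supported in $\widehat{\A}\cup\cP$, the vector $\bd$ vanishes on $\widehat{\A}$, and $\cP\cap\cQ=\emptyset$. Hence
\begin{equation}\label{eq:slope}
  \langle\bd,\bu\rangle=\langle\bd_{\cP},\bu_{\cP}\rangle\le M\|\bu_{\cQ}\|\,\|\bu_{\cP}\|\le\frac M2\|\bu\|^2 .
\end{equation}

\emph{Step 3: strong convexity.} The vector $\bu$ has at most $2s$ nonzero entries, so $\|\bu\|_1\le\sqrt{2s}\,\|\bu\|$. Adding the RSC inequalities for the pairs $(\widehat{\param},\param^*)$ and $(\param^*,\widehat{\param})$, we get
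\begin{equation}\label{eq:monotone}
  m\|\bu\|^2\le\langle\bd-\bd^*,\bu\rangle\le\frac M2\|\bu\|^2+\sqrt{2s}\,\|\bd^*\|_\infty\|\bu\| .
\end{equation}
Thus $(m-M/2)\|\bu\|\le\sqrt{2s}\,\|\bd^*\|_\infty$. Condition \eqref{eq:weak}, which includes $m-M/2>0$, now gives $\|\bu\|<\vartheta$, a contradiction.
\end{proof}

This completes the proof of the main theorem. For the companion results, write
\[
  E_t\coloneqq f(\param^t)-f(\param^*),\qquad r_t\coloneqq\|\param^t-\param^*\|,\qquad
  \eta\coloneqq\sqrt{s+s^*}\,\|\bd^*\|_\infty .
\]
Note that $r_t\ge\vartheta$ if $\A^t\not\supseteq\A^*$. Also, if $|\A|=s$ and $c=|\A\cap\A^*|$, then
\begin{equation}\label{eq:count}
  |\A^*\setminus\A|=s^*-c\le\frac{s^*}{s}(s-c)=\frac{s^*}{s}\,|\A\setminus\A^*| .
\end{equation}
Both convergence theorems come from the next lemma. It adapts to splicing the comparison with a quadratic upper bound used by \citet{garg} and \citet{liubarber}.

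\begin{lemma}\label{lem:step}
Let $f$ be RSC and RSS of order $s+s^*$ with constants $m$ and $M$. Let $k_{\max}\ge s^*$ and $\lambda\ge\sqrt{s^*/s}$. Then, for all $t\ge0$,
\begin{align}
  E_t&\ge\frac m2\,r_t^2-\eta\,r_t,\label{eq:lower}\\
  E_{t+1}&\le(1-\lambda)E_t+\frac\lambda2(\lambda M-m)\,r_t^2 .\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Define $\bd,\bu,\cP,\cQ$ as above, with $(\param^t,\A^t)$ in place of $(\widehat{\param},\widehat{\A})$. Since $\|\bu\|_0\le s+s^*$, we have $|\langle\bd^*,\bu\rangle|\le\eta r_t$, and \eqref{eq:lower} follows from RSC at $\param^*$.

Let $k=|\cP|$, so that $0\le k\le\min\{s^*,p-s\}\le K$. The point
$\bz=\param^t-\param^t_{\SA}-M^{-1}\bd_{\SI}$
is supported in $\widetilde{\A}^{(k)}$ and differs from $\param^t$ in at most $2k\le s+s^*$ entries. The best-candidate property, RSS and $\bd_{\A^t}=\bm{0}$ give
\begin{equation}\label{eq:descent}
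  E_{t+1}-E_t\le\frac M2\bigl\|\param^t_{\SA}\bigr\|^2-\frac1{2M}\bigl\|\bd_{\SI}\bigr\|^2
  \le\frac{\lambda^2M}{2}\|\bu_{\cQ}\|^2-\frac1{2M}\|\bd_{\cP}\|^2 .
\end{equation}
The last inequality is trivial for $k=0$. For $k\ge1$, the choice of $\SI$ gives $\|\bd_{\SI}\|\ge\|\bd_{\cP}\|$. Since $|\cQ|\ge k$, the mean of $(\theta^t_i)^2$ over $\SA$ is at most its mean over $\cQ$. Hence $\|\param^t_{\SA}\|^2\le(k/|\cQ|)\|\bu_{\cQ}\|^2\le\lambda^2\|\bu_{\cQ}\|^2$ by \eqref{eq:count}.

On the other hand, RSC at $\param^t$ and the inequality $ab\le a^2/(2M)+Mb^2/2$ give
\[
  \lambda E_t\le\lambda\langle\bd_{\cP},\bu_{\cP}\rangle-\frac{\lambda m}{2}r_t^2
  \le\frac1{2M}\|\bd_{\cP}\|^2+\frac{\lambda^2M}{2}\|\bu_{\cP}\|^2-\frac{\lambda m}{2}r_t^2 .
\]
Add this to \eqref{eq:descent} and use $\|\bu_{\cP}\|^2+\|\bu_{\cQ}\|^2\le r_t^2$ to obtain \eqref{eq:upper}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
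Put $m=m_{3s}$ and $M=M_{3s}$. The assumptions give $m\le M<\frac32m$ and $\eta<\frac12(\frac32m-M)\vartheta\le\frac14m\vartheta$. By \eqref{eq:lower},
\begin{equation}\label{eq:gap}
  E_t\ge\Bigl(\frac m2-\frac\eta\vartheta\Bigr)r_t^2>\frac{2M-m}{4}\,r_t^2\ge\frac{m\vartheta^2}{4}
  \qquad\text{whenever }\A^t\ne\A^* .
\end{equation}
If $\A^t=\A^*$, then $E_{t+1}\le E_t\le0$. So \eqref{eq:gap} forces $\A^{t+1}=\A^*$, and $\param^t$ is the output.

Now let $\A^t\ne\A^*$. Inequality \eqref{eq:upper} with $\lambda=1$, the bound $2M<3m$, and \eqref{eq:gap} give
\[
  E_{t+1}\le\frac{M-m}{2}\,r_t^2\le\frac{2M-m}{8}\,r_t^2\le\frac12E_t .
\]
Minimizing the right side of \eqref{eq:lower} at time $t+1$ gives
$E_{t+1}\ge-\eta^2/(2m)\ge-m\vartheta^2/32\ge-E_t/8$.
Hence $|E_{t+1}|\le\frac12|E_t|$.

Finally, if $\A^t\ne\A^*$, then no earlier active set equals $\A^*$. Therefore $m\vartheta^2/4<E_t\le2^{-t}|E_0|$, which proves the second assertion.
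\end{proof}

\subsection{Proofs without RIP-type Conditions}

In this subsection $m=m_{s+s^*}$ and $M=M_{s+s^*}$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:recovery-relax}}]
We follow the proof of Theorem~\ref{thm:recovery}, with the same $\bd,\bu,\cP,\cQ,i,j$. The derivation of \eqref{eq:swap} is unchanged. By \eqref{eq:count} we have $|\cP|\le\kappa^{-2}|\cQ|$, so
\[
  \|\bd_{\cP}\|\le M\sqrt{|\cP|}\,|\widehat\theta_i|\le m\sqrt{|\cQ|}\,|\widehat\theta_i|\le m\|\bu_{\cQ}\| .
\]
As in \eqref{eq:slope} and \eqref{eq:monotone}, now with $\|\bu\|_0\le s+s^*$, we obtain
\begin{equation}\label{eq:relax}
  m\|\bu\|^2\le\langle\bd_{\cP},\bu_{\cP}\rangle+\eta\|\bu\|\le\frac m2\|\bu\|^2+\eta\|\bu\| .
\end{equation}
Thus $\|\bu\|\le2\eta/m<\vartheta$, so $\cP=\emptyset$ and $\widehat{\A}\supseteq\A^*$. The first inequality in \eqref{eq:relax} then gives $\|\bu\|\le\eta/m<\vartheta/2$. Consequently the entries of $\widehat{\param}$ have magnitude above $\vartheta/2$ on $\A^*$ and below $\vartheta/2$ elsewhere. This proves $\supp(\mathcal{H}_{s^*}(\widehat{\param}))=\A^*$.
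\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate-relax}}]
Since $s\ge\kappa^2s^*$, we may take $\lambda=m/M$ in \eqref{eq:upper}. This gives $E_{t+1}\le(1-\kappa^{-1})E_t$, and hence $E_t\le(1-\kappa^{-1})^t\max\{E_0,0\}$. If $\A^t\not\supseteq\A^*$, then $r_t\ge\vartheta$, and \eqref{eq:lower} with Assumption~\ref{as:gradient-relax} gives
$E_t\ge(m/2-\eta/\vartheta)\,r_t^2\ge\frac12m\vartheta^2-\eta\vartheta$.
Comparing the two bounds on $E_t$ proves the second assertion.
\end{proof}

\begin{thebibliography}{10}

\bibitem[Axiotis and Sviridenko(2020)]{axiotis}
Kyriakos Axiotis and Maxim Sviridenko.
\newblock Sparse convex optimization via adaptively regularized hard thresholding.
\newblock arXiv:2006.14571, 2020.

\bibitem[Beck and Eldar(2013)]{beck}
Amir Beck and Yonina~C. Eldar.
\newblock Sparsity constrained nonlinear optimization: Optimality conditions and algorithms.
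\newblock \emph{SIAM Journal on Optimization}, 23(3):1480--1509, 2013.
\newblock Numbering as in arXiv:1203.4580.

\bibitem[Garg and Khandekar(2009)]{garg}
Rahul Garg and Rohit Khandekar.
\newblock Gradient descent with sparsification: An iterative algorithm for sparse recovery with restricted isometry property.
\newblock In \emph{International Conference on Machine Learning}, pages 337--344, 2009.

\bibitem[Jain et~al.(2011)]{ompr}
Prateek Jain, Ambuj Tewari, and Inderjit~S. Dhillon.
\newblock Orthogonal matching pursuit with replacement.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2011. arXiv:1106.2774.

\bibitem[Jain et~al.(2014)]{jtk}
Prateek Jain, Ambuj Tewari, and Purushottam Kar.
\newblock On iterative hard thresholding methods for high-dimensional M-estimation.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2014. arXiv:1410.5137.

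\bibitem[Liu and Barber(2020)]{liubarber}
Haoyang Liu and Rina Foygel Barber.
\newblock Between hard and soft thresholding: Optimal iterative thresholding algorithms.
\newblock \emph{Information and Inference}, 9(4):899--933, 2020.
\newblock Numbering as in arXiv:1804.08841.

\bibitem[Shen and Li(2017)]{shenli}
Jie Shen and Ping Li.
\newblock Partial hard thresholding: Towards a principled analysis of support recovery.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem[Yuan et~al.(2016)]{yuan}
Xiao-Tong Yuan, Ping Li, and Tong Zhang.
\newblock Exact recovery of hard thresholding pursuit.
\newblock In \emph{Advances in Neural Information Processing Systems}, pages 3558--3566, 2016.

\bibitem[Zhu et~al.(2020)]{abess}
Junxian Zhu, Canhong Wen, Jin Zhu, Heping Zhang, and Xueqin Wang.
\newblock A polynomial algorithm for best-subset selection problem.
\newblock \emph{Proceedings of the National Academy of Sciences}, 117(52):33117--33123, 2020.

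\bibitem[Zhu et~al.(2024)]{scope}
Jin Zhu, Junxian Zhu, Zezhi Wang, Borui Tang, Xueqin Wang, and Hongmei Lin.
\newblock Sparsity-constraint optimization via splicing iteration.
\newblock arXiv:2406.12017, 2024.

\end{thebibliography}

\end{document}
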